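# Comparing Linear Regions in ReLU-Type Networks One Activation Pattern at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In this note, we give a short proof of a theorem of Wang: a random ReLU or leaky ReLU network with 2 hidden layers of width $pq$ has more linear regions in expectation than one with $2q$ hidden layers of width $p$, provided that $q\geqslant 2$ and the input dimension is at least $pq$. The two networks have the same number of neurons, and we show that every activation pattern is more likely to occur in the wide one. This follows from one symmetry argument, which covers all depths and both activation functions at once. The proof also gives more: the deep network may be replaced by any network with $2pq$ hidden neurons of which fewer than $pq$ lie in the first layer.

## 1 Introduction

A network activated by ReLU or leaky ReLU (a *ReLU-type* network) computes a piecewise affine function, and the number of its linear regions is a common measure of its complexity. For well-chosen parameters, this number can grow exponentially with depth [MPCB14]. Random parameters behave differently (e.g. [HR19], [Wan22], [GEU24]). The main theorem of [Wan26] says that they can favor width.

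**Theorem 1.1** ([Wan26, Theorem 1.1]). *Fix a ReLU-type activation function. Let $\mathcal N_{n\times l}$ be a fully connected network with $M$ inputs, one output and $l$ hidden layers of width $n$, whose weights and biases are independent and have even densities. Let $E(\mathcal N_{n\times l})$ be its expected number of linear regions. If $p\geqslant1$, $q\geqslant2$ and $M\geqslant pq$, then*
$$E(\mathcal N_{pq\times2})>E(\mathcal N_{p\times2q}).$$

Our proof fixes an activation pattern and freezes each neuron at the slope that the pattern prescribes. The whole network then becomes a single hyperplane arrangement, in a space whose dimension is at most the width of the first layer. By symmetry, all sign vectors of this arrangement are equally likely to appear. The classical count of cells therefore bounds the probability that the pattern occurs, and for the wide network the bound is an equality. What remains is to compare two coin-tossing probabilities.

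The contributions are the following.

- A proof of Theorem 1.1 whose only outside ingredient is the count of cells in a hyperplane arrangement. It consists of Section 2 and the two proofs in Subsection A.2.
- From the same proof, the inequality $E(\mathcal N_{n\times 2})>E(\mathcal N)$, with an explicit factor, whenever $M\geqslant n$ and $\mathcal N$ has $2n$ hidden neurons and a narrower first layer (Theorem 3.3).
- Short derivations of the refinements in [Wan26, Theorem 3.7], now without the hypothesis of non-increasing widths (Corollary 3.4). Theorem 1.1 does not depend on these.

### 1.1 Comparison with related works

Comparisons for deep ReLU networks of width 1 or 2 appear in [Wan22]. The only earlier proof of Theorem 1.1 that we know is that of [Wan26]. It has three stages, each carried out separately for the two activation functions.

1. The deep network is bounded by an induction through partially activated networks. For ReLU, this tracks regions on the strata of an orthant in every layer.
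2. The expectation for two layers is computed exactly. This uses a uniqueness theorem for linear patterns, together with an analysis of the constant regions or a deformation of the activation.
3. The two expressions are compared by expanding a $q$-fold product of binomial sums.

Here Theorem 3.2 replaces the induction, and it also supplies the count for the wide network. We need no strata, and we discard the patterns with a dead second layer instead of analyzing them. The final comparison uses only the ratio of two neighboring binomial coefficients.

Several ingredients are borrowed. Combining sign symmetry with a count of cells is the method of Wendel [Wen62] and Cover [Cov65]. It is applied to a single layer in [Wan26, Lemma A.1], which is essentially the equality case of Theorem 3.2. Our simplification comes from applying it to the entire frozen network. Frozen pre-activations are standard (e.g. [SHR25]), and sign changes are used in [HN20] to decouple activations from weights. The observation that inactive neurons lower the relevant dimension is used in [STR18]. Lemma 2.1, Part 1 is known [HR19], and Part 2 is a two-layer case of the polynomial argument behind [Wan26, Theorem 3.3]. We prove all of these in the form we need.

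Hanin and Rolnick [HR19] predicted that the expected number of activation regions is governed by the number of neurons rather than the depth. The thesis [Mon26] reports a proof of such a formula under suitable assumptions. A formula of that kind does not separate the two networks in Theorem 1.1, which have equally many neurons. We have seen only the abstract of [Mon26]. Its method may overlap with the symmetry step in Theorem 3.2, and we claim no priority for that step.

### 1.2 Limitations

Theorem 3.2 uses only the width of the first layer and the total number of neurons, so it can be far from sharp when later layers are narrow. As in [Wan26], the independence and symmetry assumptions describe initialization rather than trained networks. We do not revisit the Monte Carlo method of [Wan26] or the general uniqueness theorem that supports it.

## 2 Preliminaries and notations

### 2.1 The basics

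A network has input $x\in\mathbb R^M$, hidden layers of widths $n_1,\dots,n_l$ with $l\geqslant2$, and one output neuron $o$. Let $V$ be the set of hidden neurons. The activation function is $a(t)=\max(t,\alpha t)$, where $\alpha=0$ for ReLU and $0<\alpha<1$ for leaky ReLU. The pre-activation of a neuron $v$ is
$$z_v(x)=b_v+\sum_{i=1}^M w_{iv}x_i\quad\text{in the first layer},\qquad z_v(x)=b_v+\sum_u w_{uv}\,a(z_u(x))\quad\text{afterwards},$$
where $u$ runs over the preceding layer. The network computes $F=z_o$. A statement holds *generically* if it holds outside a set of parameters of Lebesgue measure zero.

### 2.2 Activation patterns, activation regions and linear regions

A *pattern* is any vector $s\in\{\pm1\}^V$. It gives the neuron $v$ the *slope* $\lambda_v=1$ if $s_v=1$, and $\lambda_v=\alpha$ if $s_v=-1$. Replacing the activation at each $v$ by multiplication by $\lambda_v$ gives the *frozen network* of $s$. Its pre-activations $z_v^s$ and its output $F^s$ are affine functions of $x$. The *activation region* of $s$ is
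$$R_s=\{x: s_vz_v(x)>0\text{ for all }v\in V\}=\{x: s_vz^s_v(x)>0\text{ for all }v\in V\}.\tag{1}$$
The two sets agree because, on either of them, the original and frozen networks agree layer by layer. So $R_s$ is open and convex, and $F=F^s$ on it. We say that $s$ *occurs* if $R_s\neq\varnothing$.

A *piece* is a maximal connected open set on which $F$ is affine. As in [Wan26], the *linear regions* are the closures of the pieces. When $l=2$, a pattern is *live* if some neuron of the second layer has nonzero slope.

**Lemma 2.1.** *The following hold generically.*

1. *Each nonempty $R_s$ lies in exactly one piece, and each piece contains a nonempty $R_s$. Hence there are at most as many linear regions as occurring patterns.*
2. *If $l=2$, $s$ is live and $t\neq s$, then $F^s\neq F^t$. Hence there are at least as many linear regions as occurring live patterns.*

*Proof.* If $F$ is affine on two overlapping connected open sets, it is affine on their union. So the pieces are disjoint (in particular, their closures are distinct), and each nonempty $R_s$ lies in exactly one. Generically no $z_v^s$ is identically zero, because of its bias $b_v$. Every point outside the zero sets of these finitely many affine functions lies in some $R_s$. Thus every piece meets, and so contains, a nonempty $R_s$.

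For Part 2, let $u$ and $v$ run over the first and second layers respectively. Then
$$F^s(0)=b_o+\sum_v\lambda_v\,b_vw_{vo}+\sum_{u,v}\lambda_u\lambda_v\,b_uw_{uv}w_{vo}.$$
As a polynomial in the weights and biases, this determines every $\lambda_v$. If some $\lambda_v\neq0$, it also determines every $\lambda_u$. So $F^s(0)-F^t(0)$ is a nonzero polynomial, and generically it does not vanish. ∎

### 2.3 Hyperplanes and coin tosses

**The cell count** ([Buc43], [Zas75]). *Let $h_1,\dots,h_r$ be affine functions on $\mathbb R^k$, where $r>k\geqslant0$. At most $\sum_{i=0}^k\binom ri$ vectors in $\{\pm1\}^r$ arise as the signs of $(h_1(y),\dots,h_r(y))$. Equality holds in general position, that is, when any $k$ of the functions have independent linear parts and no $k+1$ have a common zero.*

For $k\geqslant0$ and $m\geqslant1$, define
$$P(k,m)=2^{-(k+m)}\sum_{i=0}^k\binom{k+m}{i}.$$
This is the probability of at least $m$ heads in $k+m$ tosses of a fair coin, so
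$$P(k,m)\leqslant P(k+1,m).\tag{2}$$
For $i\leqslant k$ we have $\binom{k+m+1}{i}=\frac{k+m+1}{k+m+1-i}\binom{k+m}{i}\leqslant\frac{k+m+1}{m+1}\binom{k+m}{i}$. Summing over $i$ gives
$$P(k,m+1)\leqslant\frac12\Big(1+\frac{k}{m+1}\Big)P(k,m).\tag{3}$$

## 3 Theoretical results

**Notation-Condition 3.1.** *All networks have input dimension $M$ and the same activation function. The weights and biases of each network are independent and have even densities, which may all be different. We write $\mathcal N_{(n_1,\dots,n_l)}$ for a network with the indicated hidden widths, and $E(\mathcal N)$ for the expected number of linear regions of $\mathcal N$.*

Under this condition, generic statements hold almost surely.

### 3.1 The probability of a single pattern

**Theorem 3.2.** *Assume Notation-Condition 3.1. Let $s$ be a pattern of $\mathcal N_{(n_1,\dots,n_l)}$ that gives nonzero slope to exactly $k$ neurons of the first layer, and let $m=n_2+\dots+n_l$. Then*
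$$\Pr(s\text{ occurs})\leqslant P(k,m),$$
*with equality if $l=2$ and $M\geqslant n_1$.*

The proof is in Subsection A.2. It rests on the fact that a frozen neuron is linear, so negating its bias and all weights attached to it reverses its sign and affects no other neuron. This fails in the original network, because $a$ is not an odd function.

### 3.2 Comparison and estimation for different network structures

**Theorem 3.3.** *Assume Notation-Condition 3.1, and let $1\leqslant p<n\leqslant M$. Let $\mathcal N$ have $2n$ hidden neurons, exactly $p$ of which are in the first layer. With $\rho=\frac{2n+2}{n+p+1}$, we have*
$$E(\mathcal N_{n\times2})\geqslant(1-2^{-n})\,\rho^{\,n-p}\,E(\mathcal N)>E(\mathcal N).$$

**Theorem 1.1 is the case $n=pq$ and $\mathcal N=\mathcal N_{p\times2q}$.** The proof, also in Subsection A.2, applies Theorem 3.2 to the same pattern in both networks and then sums over patterns.

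The remaining assertions of [Wan26, Theorem 3.7] follow with little extra work. They are stated in terms of
$$G(k,m)=2^mP(k,m),\qquad T(n,m)=2^{-n}\sum_{k=0}^n\binom nkG(k,m).$$

**Corollary 3.4.** *Assume Notation-Condition 3.1. Let $H=T$ for ReLU and $H=G$ for leaky ReLU.*

1. *For all widths and all $M$, we have $E(\mathcal N_{(n_1,\dots,n_l)})\leqslant2^{n_1}\prod_{i=1}^{l-1}H(n_i,n_{i+1})$.*

2. *Let $M\geqslant n_1$.*

   (a) *For ReLU, $E(\mathcal N_{(n_1,n_2)})=2^{n_1}(1-2^{-n_2})T(n_1,n_2)+2^{-n_2}G(n_1,n_2)$.*

   (b) *For leaky ReLU, $\mathcal N_{(n_1,n_2)}$ almost surely has $2^{n_1}G(n_1,n_2)$ linear regions.*

3. *For ReLU, if $p\geqslant1$, $q\geqslant2$ and $M\geqslant pq$, then $E(\mathcal N_{pq\times2})>\frac{2^{pq}-1}{2^{pq-q+1}}E(\mathcal N_{p\times2q})$.*

The proof is in Subsection A.3.

**Remark 3.5.** The ReLU argument in [Wan26] uses the estimate $T(p,p)\leqslant2^{p-1}$, numbered (6) there. That estimate fails for $p=1$, since $T(1,1)=5/4$. Our proofs do not use it, and they show that Theorem 1.1 and Part 3 above hold as stated for $p=1$ too.

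## A Appendix

### A.1 An illustration of the comparison

Take ReLU with $p=1$ and $q=2$, and number the four hidden neurons of each network layer by layer. Theorem 3.2 gives the following probabilities that a pattern occurs.

| $(s_1,s_2)$ | in $\mathcal N_{1\times4}$, at most | in $\mathcal N_{2\times2}$, exactly |
|---|---|---|
| $(-,-)$ | $P(0,3)=2/16$ | $P(0,2)=4/16$ |
| $(-,+)$ | $P(0,3)=2/16$ | $P(1,2)=8/16$ |
| $(+,-)$ | $P(1,3)=5/16$ | $P(1,2)=8/16$ |
| $(+,+)$ | $P(1,3)=5/16$ | $P(2,2)=11/16$ |

Each row stands for four patterns, three of which are live in $\mathcal N_{2\times2}$. By Lemma 2.1,
$$E(\mathcal N_{1\times4})\leqslant4\cdot\tfrac{14}{16}<3\cdot\tfrac{31}{16}\leqslant E(\mathcal N_{2\times2}).$$

### A.2 Proofs of the main results

*Proof of Theorem 3.2.* We work in the frozen network of $s$, whose slopes stay fixed throughout. Let $K$ be the set of the $k$ first-layer neurons with nonzero slope, and let $L$ be the set of the $m$ later hidden neurons. Call $t\in\{\pm1\}^{K\cup L}$ *attained* if some $x$ satisfies $t_vz^s_v(x)>0$ for all $v\in K\cup L$. By (1), if $s$ occurs, then its restriction to $K\cup L$ is attained.

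For $v\in K\cup L$, negate $b_v$ and all weights into and out of $v$. This preserves the joint law of the parameters, turns $z^s_v$ into $-z^s_v$, and leaves every other $z_u^s$ unchanged. So all $2^{k+m}$ vectors $t$ are attained with the same probability, which must be
$$2^{-(k+m)}\,\mathbb E\,[\text{number of attained vectors}].\tag{4}$$
The first-layer neurons outside $K$ output zero. Hence the $k+m$ functions $z_v^s$ with $v\in K\cup L$ are affine functions of $y=(z_u(x))_{u\in K}\in\mathbb R^k$. By the cell count, (4) is at most $P(k,m)$.

Now let $l=2$ and $M\geqslant n_1$. Almost surely the first-layer pre-activations map $\mathbb R^M$ onto $\mathbb R^{n_1}$. Then $y$ ranges over all of $\mathbb R^k$, and for each $y$ the other first-layer signs can be chosen freely. So $s$ occurs exactly when its restriction is attained. The $k+m$ functions are now the coordinates $y_u$ and the functions $b_v+\sum_{u\in K}\lambda_uw_{uv}y_u$. They are almost surely in general position: up to sign, each determinant involved is $1$ or a minor of the $m\times(k+1)$ coefficient matrix of the latter functions, whose entries have a joint density. Thus (4) equals $P(k,m)$. ∎

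*Proof of Theorem 3.3.* Number the hidden neurons of each network layer by layer, so that both have the set of patterns $\{\pm1\}^{2n}$. Given $s$, let $k$ and $k'$ be the numbers of nonzero slopes among the first $p$ and the first $n$ neurons. Then $k\leqslant p$ and $k\leqslant k'$. For $m\geqslant n$, the factor in (3) is at most $1/\rho$. Applying Theorem 3.2, then (3) $n-p$ times, then (2), and then Theorem 3.2 again, we get
$$\begin{aligned}\Pr(s\text{ occurs in }\mathcal N)&\leqslant P(k,2n-p)\leqslant\rho^{\,p-n}P(k,n)\\&\leqslant\rho^{\,p-n}P(k',n)=\rho^{\,p-n}\Pr(s\text{ occurs in }\mathcal N_{n\times2}).\end{aligned}$$

Let $A=\sum_s\Pr(s\text{ occurs in }\mathcal N_{n\times2})$. Summing over $s$ and using Lemma 2.1, Part 1 gives
$$E(\mathcal N)\leqslant\rho^{\,p-n}A.$$
The terms $P(k',n)$ of $A$ do not depend on the last $n$ signs of $s$, and $s$ is live in $\mathcal N_{n\times2}$ whenever one of these signs is positive. So Lemma 2.1, Part 2 gives
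$$E(\mathcal N_{n\times2})\geqslant(1-2^{-n})A.\tag{5}$$
This proves the first inequality. The second holds because $\rho\geqslant\frac{n+1}{n}$, and $1-2^{-n}>\frac n{n+1}$ for $n\geqslant2$. ∎

This completes the proof of Theorem 1.1.

### A.3 Proofs of the further estimates

*Proof of Corollary 3.4.* For a sign vector $r$, let $k(r)$ be its number of nonzero slopes. By the definition of $H$,
$$\sum_{r\in\{\pm1\}^n}P(k(r),m)=2^{n-m}H(n,m).\tag{6}$$

*Part 1:* Split a pattern into layers as $s=(s^1,\dots,s^l)$. For $i<l$, let $\mathcal A_i$ be the event that there is a $y\in\mathbb R^{n_i}$ with signs $s^i$ for which the numbers $b_v+\sum_uw_{uv}a(y_u)$, with $v$ in layer $i+1$, have signs $s^{i+1}$. This is the event that $(s^i,s^{i+1})$ occurs in a two-layer network whose first affine map is onto. By Theorem 3.2, its probability is $P(k(s^i),n_{i+1})$.

The events $\mathcal A_i$ depend on disjoint sets of parameters, so they are independent. They all hold if $s$ occurs. By Lemma 2.1 and (6),
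$$E(\mathcal N_{(n_1,\dots,n_l)})\leqslant\sum_s\prod_{i<l}P(k(s^i),n_{i+1})=2^{n_l}\prod_{i<l}2^{n_i-n_{i+1}}H(n_i,n_{i+1}).$$
The powers of 2 multiply to $2^{n_1}$.

*Part (2a):* By Theorem 3.2 and (6), the expected number of occurring live patterns is $(2^{n_2}-1)2^{n_1-n_2}T(n_1,n_2)$, which is the first term. By Lemma 2.1, each of them has a piece to itself. All other activation regions lie in the open set $U$ where every second-layer pre-activation is negative, and $F=b_o$ on $U$.

To see that $U$ is connected, we use the projection from [Wan26, Lemma 2.1]. The first affine map is almost surely onto, so for $x\in U$ we can choose $x'$ with $z_u(x')=\max(z_u(x),0)$ for every first-layer neuron $u$. The output of the first layer is constant on the segment from $x$ to $x'$. This segment therefore stays in $U$ and ends in the convex set
$$C=U\cap\{z_u\geqslant0\text{ for all first-layer }u\}.$$
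So $U$ is connected, and it accounts for exactly one more piece when it is nonempty.

If $U$ is nonempty, then so is $C$, and a small perturbation of a point of $C$ makes all first-layer pre-activations positive while staying in $U$. Hence $U\neq\varnothing$ exactly when the pattern with all first-layer signs positive and all second-layer signs negative occurs. This has probability $P(n_1,n_2)=2^{-n_2}G(n_1,n_2)$.

*Part (2b):* Every pattern is live, so by Lemma 2.1 we may count occurring patterns. The first affine map is almost surely onto, and $a$ is a sign-preserving bijection of $\mathbb R$. So the occurring patterns are the sign vectors of the $n_1+n_2$ functions $y_u$ and $b_v+\sum_uw_{uv}y_u$ on $\mathbb R^{n_1}$. As before, these are almost surely in general position, and the cell count gives $2^{n_1}G(n_1,n_2)$.

*Part 3:* Put $n=pq$. The required factor is $(1-2^{-n})2^{q-1}$, and Theorem 3.3 gives the factor $(1-2^{-n})(\rho^p)^{q-1}$. Since $n\geqslant2p$, we have $\rho\geqslant\frac{4p+2}{3p+1}>\frac43$. Thus $\rho^p>(4/3)^3>2$ for $p\geqslant3$, and $\rho^p\geqslant(10/7)^2>2$ for $p=2$.

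Let $p=1$. Functions of the form $\min(d,\max(c,h(x)))$, with $h$ affine and $c\leqslant d$ possibly infinite, keep this form when followed by ReLU or by an affine map of $\mathbb R$. So $\mathcal N_{1\times2q}$ has at most 3 linear regions. On the other hand, $P(0,q)=2^{-q}$, and for $k\geqslant1$ we have $P(k,q)\geqslant P(1,q)=(q+2)2^{-q-1}\geqslant2^{1-q}$. By (5),
$$E(\mathcal N_{q\times2})\geqslant(2^q-1)\sum_{k=0}^q\binom qkP(k,q)\geqslant(2^q-1)(2-2^{-q})>\frac{2^q-1}{2}\cdot3\geqslant\frac{2^q-1}{2}\,E(\mathcal N_{1\times2q}),$$
as required. ∎
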